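# FINITE AND FRACTAL ACTIVE SETS IN STATE-CONSTRAINED ELLIPTIC CONTROL PROBLEMS WITH ROUGH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic control problem in dimension $n\in\{2,3\}$ is considered, with an unconstrained distributed control and a pointwise state bound in the whole domain. The bound, or the potential of the source term, contains a Gaussian field of smoothness $\gamma$. For almost every realization and target, the active set is finite if $\gamma<4-n$, whereas the multiplier has no atoms if $\gamma>4-n$. For $\gamma\ge 4-n$, the dimension of the active set is at most $n+\gamma-4$, with equality if $\gamma\le2$ and the multiplier is nonzero. Under the last two conditions, the exact finite element order $\max\{\gamma,4-n\}/2$ is derived for the Poisson equation with a random bound. The method also yields the dimension $1+\gamma$ for the contact of an elastic half-space with a periodic Gaussian surface, $0<\gamma<1$.

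## 1. Introduction

In this paper, we ask when a state constraint imposed in a whole domain is active in only finitely many points. Merino, Tröltzsch and Vexler [14] remark that this often happens for finite-dimensional controls. It motivates their error estimate of order $h^2|\log h|$ for finitely many point constraints. The semi-infinite problem was then studied in [13] under assumptions on the active set. For control functions and finitely many constraints, we refer to Casas [6].

If a control function acts on the constrained region, the known results suggest a different picture. The multiplier is a measure [5]. Bergounioux and Kunisch [1] describe it for active sets with smooth boundary. Casas, Mateos and Vexler [7] show that it belongs to $H^{-1}$ for regular data, which excludes Dirac measures. They thereby improve the order $h^{2-n/2-\varepsilon}$ of Deckelnick and Hinze [8] and Meyer [15] to $h|\log h|$.

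We show that both pictures occur for the same distributed control problem, and that a sharp threshold separates them. For Gaussian data of smoothness $\gamma$, the decisive number is
$$D=n+\gamma-4 .$$
Almost surely, the active set is finite if $D<0$. If $D>0$, it has dimension at most $D$, and it is uncountable unless the multiplier vanishes. For instance, an arbitrarily small white noise in the source term makes the active set finite. The result covers all stationary points and needs no second-order or structural assumption. For nonlinear equations it holds for almost every target, and for linear equations for each fixed target.

For $\gamma\le2$ and a nonzero multiplier, we determine the dimension of the active set and the Sobolev exponent of the control exactly. For the Poisson equation with a random bound, we also obtain the exact finite element order. In particular, the exponent of [8, 15] is almost surely the true one for $\gamma\le4-n$.

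The argument extends to periodic obstacle problems with energy space $H^m$, $m\le n/2+1$, where $D=n+\gamma-2m$. The closest rigorous results that we know concern $n=m=1$, that is, convex minorants of random functions. These are the discreteness of the contact set for Brownian motion with parabolic drift (Groeneboom [9]), and its dimension for integrated Brownian motion (Sinai [21]) and integrated fractional Brownian motion (Molchan [17]). The case $n=2$, $m=1/2$ is the contact problem for an elastic half-space. Here our dimension $1+\gamma$ corresponds to the scaling law predicted by Persson's theory [18]. We are not aware of an earlier proof.

Our main tool is Gaussian integration by parts [22]. Its use for counting degrees of freedom in finite-dimensional estimation is well known, see Meyer and Woodroofe [16] and Poon and Peyré [19]. Sparsity caused by random perturbations is studied by Jiang [10] for mixture models. We apply integration by parts to bump functions on each length scale, and we convert the resulting energy bounds into geometric information.

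Section 2 introduces the problem and its optimality conditions. Section 3 contains the results on the active set and the error estimate. Examples, including elastic contact, follow in Section 4. The probabilistic analysis is carried out in Section 5.

## 2. Optimal control problem and optimality conditions

### 2.1. Definition of the problem and main assumptions

We study

$$\text{(OCP)}\qquad\begin{cases}\displaystyle\min_{u\in L^2(\Omega)}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\\ -\Delta y+d(x,y)=u+f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\\ y\le\psi\ \text{ in }\bar\Omega,\end{cases}$$

with $y_d\in L^2(\Omega)$. A centered Gaussian random element $\zeta$ of $C(\bar\Omega)$ enters either the bound ($\kappa=0$) or the source ($\kappa=1$):
$$\psi=\psi_0+(1-\kappa)\zeta,\qquad f=\kappa\Delta\zeta .$$
If $\kappa=1$, we require $\zeta=0$ on $\Gamma=\partial\Omega$.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$. The space $V=H^2(\Omega)\cap H_0^1(\Omega)$ is normed by $\|z\|_V=\|\Delta z\|$. The Hausdorff and upper box dimensions are $\dim_H$ and $\overline{\dim}_B$. The Cameron–Martin space of $\zeta$ is $\mathcal H$. For $v\in\mathcal H$, we denote by $\hat v$ the associated centered Gaussian variable of variance $\|v\|_{\mathcal H}^2$, see [2]. Constants in pathwise estimates may depend on the realization.

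**Main assumptions.** A number $\gamma>0$ is given.

**(A.1)** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and convex. Moreover, $\alpha>0$, $\psi_0\in C^2(\bar\Omega)$, $d\in C^2(\bar\Omega\times\mathbb R)$ and $d_y\ge0$.

**(A.2)** (Roughness) Every $v\in C_c^\infty(\Omega)$ belongs to $\mathcal H$, and $\|v\|_{\mathcal H}\le C\|v\|_{H^{\gamma+n/2}(\mathbb R^n)}$.

**(A.3)** (Smoothness) Almost surely, $\zeta\in C^\beta_{\rm loc}(\Omega)$ for all $\beta<\gamma$.

The Matérn field with spectral density $\sigma^2(1+|k|^2)^{-\gamma-n/2}$, $\sigma>0$, satisfies (A.2) and (A.3).

We use $w=y+\kappa\zeta\in V$ as the unknown. The state equation is understood as
$$u=-\Delta w+d(\cdot,w-\kappa\zeta).$$
By monotonicity and $H^2$-regularity, $w\mapsto u$ is a homeomorphism from $V$ onto $L^2(\Omega)$. Hence (OCP) is equivalent to
$$\min_{w\in V}\ F(w,\zeta)-(y_d,w)\quad\text{subject to}\quad w\le b:=\psi_0+\zeta, \tag{2.1}$$
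where
$$F(w,\zeta)=\tfrac12\|w-\kappa\zeta\|^2+\tfrac\alpha2\|-\Delta w+d(\cdot,w-\kappa\zeta)\|^2$$
is of class $C^2$ on $V\times C(\bar\Omega)$. We only consider realizations with the usual compatibility property $b>0$ on $\Gamma$. The *active set*
$$\mathcal A=\{y=\psi\}=\{w=b\}$$
of a feasible point is then a compact subset of $\Omega$.

### 2.2. The Lagrange multiplier

A feasible $w$ is called *stationary* if there is a measure $\mu\ge0$ supported in $\mathcal A$ such that
$$F_w(w,\zeta)z-(y_d,z)+\int z\,d\mu=0\qquad\forall z\in V. \tag{2.2}$$

Every local solution is stationary. Indeed, the functional $\mu=y_d-F_w$ is nonnegative on nonnegative $z$, because $w-tz$ is feasible for $t>0$. It annihilates every $z$ vanishing near $\mathcal A$, because then $w\pm tz$ is feasible for small $t$.

By (2.2), the adjoint state $\varphi=-\alpha u$ is the very weak solution of
$$-\Delta\varphi=\mu+g,\quad \varphi|_\Gamma=0,\qquad g:=y-y_d-d_y(\cdot,y)\varphi\in L^2(\Omega). \tag{2.3}$$
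Let $\Phi(r)=(4\pi r)^{-1}$ if $n=3$, and $\Phi(r)=(2\pi)^{-1}\log(\operatorname{diam}\Omega/r)$ if $n=2$. Interior regularity gives
$$\varphi-\Phi*\mu\in H^2_{\rm loc}(\Omega),\qquad \Delta w-\alpha^{-1}\Phi*\mu\in L^\infty_{\rm loc}(\Omega). \tag{2.4}$$

The next lemma uses a mean value argument familiar from the biharmonic obstacle problem, cf. [4, 7].

**Lemma 1.** *Let $w$ be stationary and $b\in C^\beta_{\rm loc}(\Omega)$, $0<\beta\le2$. For all $x$ and all small $r>0$,*
$$\mu(B(x,r))\le Cr^{\beta-1}\quad(n=3),\qquad \mu(B(x,r))\le C\,\frac{r^{\beta-2}}{|\log r|}\quad(n=2).$$

*Proof.* After doubling the radius, it suffices to consider $x\in\mathcal A$. By (2.4),
$$\Delta w\ge k:=\alpha^{-1}\Phi(2r)\,\mu(B(x,r))-C\quad\text{in }B(x,r).$$
The mean of $w-w(x)$ over $\partial B(x,r)$ is therefore at least $kr^2/(2n)$. Since $w\le b$ and $w(x)=b(x)$, this mean is at most that of $b-b(x)$. The latter is bounded by $Cr^\beta$, as linear terms have mean zero. ∎

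We define
$$s_*=\tfrac12\max\{\gamma,4-n\}.$$

**Lemma 2.** *Let $\gamma\le2$. Almost surely, every stationary point satisfies $u\in H^s_{\rm loc}(\Omega)$ and $w\in C^{2s}_{\rm loc}(\Omega)$ for all $0<s<s_*$.*

*Proof.* We have
$$\mu(B(x,r))\le Cr^\tau \tag{2.5}$$
with $\tau=0$ in all cases. If $\gamma>4-n$, then $n=3$, and Lemma 1 permits any $\tau<\gamma-1$. Thus $(4-n+\tau)/2$ equals $s_*$ or can be taken arbitrarily close to it.

By (2.5), the Littlewood–Paley blocks of $\mu$ satisfy $\|\mu_j\|_{L^\infty}\le C2^{j(n-\tau)}$ and $\|\mu_j\|_{L^1}\le C$. Consequently,
$$\mu\in B^{\tau-n}_{\infty,\infty}\cap B^{(\tau-n)/2}_{2,\infty}.$$
In (2.4), $u$ gains two derivatives over $\mu$ and $w$ gains four. The remainders belong to $H^2_{\rm loc}$ and $C^{2-\varepsilon}_{\rm loc}$, respectively. Since $s_*\le1$, the claim follows. ∎

## 3. The active set and the discretized problem

### 3.1. Size of the active set

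We can now formulate the main result. Its upper bounds rest on the analysis in Section 5.

**Theorem 1.** *Assume (A.1)–(A.3). Let $y_d$ be independent of $\zeta$ and distributed according to a nondegenerate Gaussian measure on $L^2(\Omega)$. If $d$ is affine in $y$, then $y_d$ may instead be any fixed function. Almost surely on the event $\{b>0\text{ on }\Gamma\}$, every stationary point of (OCP) has the following properties.*

1. *If $\gamma<4-n$, then $\mathcal A$ is finite, and $\mu$ is a finite sum of Dirac measures.*
2. *If $\gamma\ge4-n$, then $\overline{\dim}_B\,\mathcal A\le n+\gamma-4$.*
3. *If $\gamma>4-n$, then $\mu$ has no atoms. Hence $\mathcal A$ is uncountable unless $\mu=0$.*
4. *If $4-n\le\gamma\le2$ and $\mu\neq0$, then $\dim_H\mathcal A=\overline{\dim}_B\,\mathcal A=n+\gamma-4$.*

*Proof.* Parts 1 and 2 are proved in Section 5.2. Part 3 follows from Lemma 1, with some $\beta>1$ if $n=3$ and with $\beta=2$ if $n=2$.

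For $\gamma=4-n$, part 4 follows from part 2. Otherwise $n=3$, and (2.5) holds for all $\tau<\gamma-1$. The mass distribution principle [12] gives $\dim_H\mathcal A\ge\gamma-1$, which matches part 2. ∎

**Remark 1.** If $d$ is affine in $y$, the optimality conditions are sufficient. For $\gamma<4-n$, the solution of (OCP) therefore also solves the problem with only the finitely many constraints at $\mathcal A$. For every $\gamma<4$, and also for nonlinear $d$, the active set has Lebesgue measure zero.

**Remark 2.** We do not decide whether $\mathcal A$ is finite at $\gamma=4-n$, nor whether part 2 is sharp for $\gamma>2$.

In the finite regime, the number of active points obeys a power law as the noise tends to zero. The proof is also given in Section 5.2.

**Theorem 2.** *Assume (A.1)–(A.3) with $\gamma<4-n$. Let $d$ be affine in $y$, let $y_d$ be fixed, and let $\psi_0>0$ on $\Gamma$. Suppose that the multiplier $\mu_0$ for $\zeta=0$ dominates a positive multiple of Lebesgue measure on some cube. If $N_\sigma$ denotes the number of active points for the field $\sigma\zeta$, then*
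$$\frac{\log N_\sigma}{|\log\sigma|}\longrightarrow\frac n{4-\gamma}\quad\text{in probability as }\sigma\downarrow0 .$$

A small active set forces the control to be singular. To see this, let $\gamma\le2$ and $\varepsilon>0$. For small $r$, choose $v_r\in C_c^\infty(\Omega)$ equal to one on $\mathcal A$, supported in its $r$-neighborhood, and with $|\nabla^kv_r|\le Cr^{-k}$ for $k\le2$. By Theorem 1, this neighborhood has volume at most $Cr^{4-2s_*-2\varepsilon}$. Interpolation yields
$$\|v_r\|_{H^t}\le Cr^{2-s_*-\varepsilon-t},\qquad0\le t\le2. \tag{3.1}$$
Testing (2.3) with $v_r$, we obtain
$$\mu(\Omega)=(\varphi,-\Delta v_r)+o(1)\qquad\text{as }r\to0. \tag{3.2}$$

**Corollary 1.** *In the situation of Theorem 1, let $\gamma\le2$ and $\mu\ne0$. Then $u\in H^s_{\rm loc}(\Omega)$ for all $s<s_*$, and for no $s>s_*$.*

*Proof.* The first assertion is Lemma 2. If $\varphi\in H^s_{\rm loc}$ with $s_*<s\le2$, then (3.1) gives $|(\varphi,\Delta v_r)|\le Cr^{s-s_*-\varepsilon}$. For small $\varepsilon$, (3.2) implies $\mu=0$. ∎

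### 3.2. Finite element scheme and exact order of convergence

In this subsection, $d=0$, $\kappa=0$, and $\Omega$ is a convex polytope. Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a shape-regular, quasi-uniform triangulation of size $h$. We denote by $S$ the solution operator of the Poisson equation and by $S_h$ its Galerkin approximation. The discrete problem is

$$\text{(OCP}_h)\qquad\min_{u\in L^2(\Omega)}\ \tfrac12\|S_hu-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad S_hu\le\psi\ \text{ in }\bar\Omega .$$

Besides standard interpolation, inverse and $L^2$-estimates [3], we use the interior estimate of Schatz and Wahlbin [20]. For $\Omega_1\Subset\Omega_2\Subset\Omega$ and small $h$, it states that
$$\|(S-S_h)v\|_{L^\infty(\Omega_1)}\le C|\log h|\,\|Sv-I_hSv\|_{L^\infty(\Omega_2)}+C\|(S-S_h)v\|, \tag{3.3}$$
where $I_h$ is the nodal interpolation operator.

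**Theorem 3.** *Assume (A.1)–(A.3) with $\gamma\le2$, and fix $y_d$. Let $\bar u$ and $\bar u_h$ solve (OCP) and (OCP$_h$). Almost surely on the event $\{\psi>0\text{ on }\Gamma,\ \mu\ne0\}$, for every $\varepsilon>0$ there are $c,C>0$ such that*
$$c\,h^{s_*+\varepsilon}\le\|\bar u-\bar u_h\|\le C\,h^{s_*-\varepsilon}$$
*for all small $h$. The lower bound holds for every function of $Y_h$ in place of $\bar u_h$.*

*Proof.* (i) *Discrete multipliers.* The scaled Sobolev inequality on each element $T$ and the $L^2$-error estimate give
$$\sum_T\|(S-S_h)v\|_{L^\infty(T)}^2\le Ch^{4-n}\|v\|^2. \tag{3.4}$$
Hence a sufficiently negative constant control is a Slater point for all small $h$. It follows that $\bar u_h$ exists and is bounded in $L^2$, and that
$$\alpha\bar u_h=-S_h^*(\bar y_h-y_d+\mu_h)\in Y_h$$
with $\bar y_h=S_h\bar u_h$ and a measure $\mu_h\ge0$ supported in $\{\bar y_h=\psi\}$.

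The functions $S\bar u_h$ are equicontinuous and vanish on $\Gamma$. By (3.4), the supports of $\mu_h$ and $\mu$ therefore lie in a fixed $\Omega_1\Subset\Omega$. Testing the last equation with the constant one shows that $\mu_h(\Omega)$ is bounded.

(ii) *Upper bound.* This step follows the comparison argument of [8]. Put
$$\tilde y=S_h\bar u,\qquad \tilde\varphi=S_h^*(\bar y-y_d+\mu),\qquad e=\bar u_h-\bar u.$$
Subtracting the optimality conditions, we find
$$\alpha\|e\|^2=(\varphi-\tilde\varphi,e)-(\bar y_h-\bar y,\bar y_h-\tilde y)-\int(\bar y_h-\tilde y)\,d(\mu_h-\mu).$$
Complementarity gives $\int(\bar y_h-\bar y)\,d(\mu_h-\mu)\ge0$. Therefore
$$\|e\|^2\le C\big(\|\varphi-\tilde\varphi\|^2+\|\bar y-\tilde y\|^2+\|\bar y-\tilde y\|_{L^\infty(\Omega_1)}\big).$$
Let $s<s_*$. By Lemma 2 and (3.3), the last two terms are $O(h^{2s})$. For the first term, (2.5), (3.4) and the Cauchy–Schwarz inequality imply
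$$\int|(S-S_h)v|\,d\mu\le C\Big(\sum_T\mu(T)\|(S-S_h)v\|^2_{L^\infty(T)}\Big)^{1/2}\le Ch^{(4-n+\tau)/2}\|v\|.$$
By duality, $\|\varphi-\tilde\varphi\|\le Ch^s$. This proves the upper bound.

(iii) *Lower bound.* Let $\varphi_h$ be the $L^2$-projection of $\varphi$ onto $Y_h$, and let $s=s_*-\varepsilon\in(0,1)$. Away from $\mathcal A$, the function $\varphi$ is of class $H^1$ and has zero trace. Lemma 2 thus gives $\varphi\in[L^2,H^1_0]_s$.

The inverse inequality and the $H^1$-stability of the projection yield $\|\nabla\varphi_h\|\le Ch^{s-1}$. The inverse inequality for piecewise constant functions then gives
$$\|\nabla\varphi_h\|_{H^{1/4}(\mathbb R^n)}\le Ch^{s-5/4}.$$
Fix $\delta>0$ and put $r=h^{1+\delta}$. By (3.1),
$$|(\nabla\varphi_h,\nabla v_r)|\le Ch^{s-5/4}\|v_r\|_{H^{3/4}}\le Ch^{\delta(5/4-s_*)-(2+\delta)\varepsilon}.$$
This tends to zero if $\varepsilon$ is small compared with $\delta$. For small $h$, (3.2) now implies
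$$\tfrac12\mu(\Omega)\le\|\varphi-\varphi_h\|\,\|\Delta v_r\|\le C\|\varphi-\varphi_h\|\,h^{-(1+\delta)(s_*+\varepsilon)}.$$
Since $\varphi=-\alpha\bar u$ and $\delta,\varepsilon$ can be arbitrarily small, the proof is complete. ∎

**Remark 3.** If the constraint is imposed only at the nodes, step (ii) acquires the additional term $\mu(\Omega)\|\psi-I_h\psi\|_{L^\infty(\Omega_1)}=O(h^{\gamma-\varepsilon})$. Theorem 3 thus remains valid for the nodal scheme when $4-n\le\gamma\le2$.

## 4. Examples

**Example 1 (white noise in the source).** Let $\psi=1$ and $f=\sigma W$, where $W$ is spatial white noise and $\sigma>0$. Then $\zeta=-\sigma SW$ has the Cameron–Martin space $V$, so (A.2) holds with $\gamma=2-n/2$. Continuity up to $\Gamma$ and (A.3) follow from the embeddings $V\subset C^\beta(\bar\Omega)$, $\beta<2-n/2$, and Kolmogorov's criterion. Since $2-n/2<4-n$, part 1 of Theorem 1 applies for every $\sigma>0$.

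For a concrete case, let $d=0$. Take $w_0\in C_c^\infty(\Omega)$ with $w_0\le1$ and $w_0=1$ on a cube $Q$, and set
$$y_d=w_0+\alpha\Delta^2w_0+1_Q .$$
For $\sigma=0$, the optimal state is $w_0$ and the multiplier is $1_Q\,dx$. For $\sigma>0$, the active set is almost surely finite. By Theorem 2, it consists of $\sigma^{-2/3+o(1)}$ points if $n=2$ and of $\sigma^{-6/7+o(1)}$ points if $n=3$.

**Example 2 (membranes and elastic half-spaces).** Here $n\ge1$ is arbitrary, $\mathbb T^n=\mathbb R^n/(2\pi\mathbb Z)^n$, and $V=H^m(\mathbb T^n)$ carries the norm
$$\|w\|_V^2=\sum_{k\in\mathbb Z^n}\lambda_k|w_k|^2,\qquad\lambda_k=\max\{1,|k|\}^{2m},$$
where $w_k$ are the Fourier coefficients. For a constant $q$, consider
$$\min\ \tfrac12\|w-q\|_V^2\quad\text{subject to}\quad w\le\zeta\ \text{ a.e.} \tag{4.1}$$
For $m=1$, this is the classical obstacle problem. For $n=2$ and $m=1/2$, it describes a half-space pressed without friction against the surface $\zeta$. The term $k=0$ represents the spring that applies the load.

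The multiplier, defined by $\langle\mu,z\rangle=(q-w,z)_V$, is a nonnegative measure. It is nonzero exactly when $\min\zeta<q$. We represent $w$ by $q-G*\mu$, where $G$ has the symbol $1/\lambda_k$.

We recall some facts from potential theory [11]. The kernel $G$ is continuous if $2m>n$. Otherwise it has a positive singularity of type $|x|^{2m-n}$, or a logarithmic one if $2m=n$. The function $w$ is upper semicontinuous and is everywhere the limit of its heat regularizations. Moreover, $\int w\,d\nu=\langle\nu,w\rangle$ for every nonnegative $\nu\in V^*$.

Hence $w\le\zeta$ everywhere, and $\mathcal A=\{w=\zeta\}$ is compact. Testing the variational inequality with smooth functions that approximate $\zeta$ uniformly from below gives $\int(\zeta-w)\,d\mu=0$. Thus $\mu$ is supported in $\mathcal A$.

**Theorem 4.** *Let $0<m\le n/2+1$ and $0<\gamma<\min\{2,2m\}$. Let $\zeta$ satisfy (A.2) and (A.3) on $\mathbb T^n$, and put $D=n+\gamma-2m$. Almost surely on the event $\{\min\zeta<q\}$, the contact set of (4.1) is finite if $D<0$, and has Hausdorff dimension $D$ if $D\ge0$.*

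*Proof.* The constant $\min\zeta$ is feasible. Hence $\|w\|_V$ and the mass of $\mu$ are bounded when $\zeta$ ranges over a bounded set. For two obstacles, complementarity gives
$$\|w-w'\|_V^2=-\langle\mu-\mu',w-w'\rangle\le-\int(\zeta-\zeta')\,d(\mu-\mu').$$
Thus (A.4) below holds on every ball. Theorem 5 yields the finiteness and the upper bound.

For the lower bound, let $D>0$ and $\mu_t=e^{t\Delta}\mu$. Since $\mu_t\ge0$, we have $\int(\zeta-w)\,d(\mu_t-\mu)\ge0$. Inserting $w=q-G*\mu$, we obtain, for $\beta<\gamma$,
$$\sum_k\lambda_k^{-1}\big(1-e^{-t|k|^2}\big)|\mu_k|^2\le C\|e^{t\Delta}\zeta-\zeta\|_{L^\infty}\le Ct^{\beta/2}.$$
The choice $t=R^{-2}$ shows that
$$\sum_{|k|\ge R}|k|^{-2m}|\mu_k|^2\le CR^{-\beta}.$$
Hence $\mu\in H^{s-m}$ for all $s<\gamma/2$, so $\mu$ has finite Riesz energy of every order $\tau\in(0,D)$. As $\mu\ne0$, the energy criterion [12] gives $\dim_H\mathcal A\ge D$. ∎

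In particular, the half-space touches a surface of Hurst exponent $\gamma\in(0,1)$ in a set of dimension $1+\gamma$. For a planar membrane and $0<\gamma<2$, the dimension is $\gamma$. For $n=m=1$, the exponents agree with those of [9, 17, 21].

## 5. Active sets of randomly perturbed obstacle problems

### 5.1. The perturbation analysis

We treat two settings together:

- $V=H^2(\Omega)\cap H^1_0(\Omega)$ with $m=2$ and $b=\psi_0+\zeta$;
- the solutions of (4.1), with $m\le n/2+1$ and $b=\zeta$.

In both cases, $D=n+\gamma-2m$. Let $O$ be an open ball in the space of continuous functions, and let $\theta(\zeta)$ be the distance from $\zeta$ to the complement of $O$. We assume:

**(A.4)** A continuous map $O\ni\zeta\mapsto(w,\mu)\in V\times V^*$ is given. The $\mu$ are nonnegative measures of uniformly bounded mass. We have $w\le b$, and $\mathcal A=\{w=b\}$ lies in a fixed compact subset $K$ of the domain. For all $\zeta,\zeta'\in O$,
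$$c\|w-w'\|_V^2\le-\int(\zeta-\zeta')\,d(\mu-\mu')+C\|\zeta-\zeta'\|^2. \tag{5.1}$$

All integrands below are set to zero outside $O$.

**Lemma 3.** *Assume (A.4), and let $v\in\mathcal H\cap V$ with $0\le v\le1$. Then the two-sided directional derivative $\partial_vw\in V$ exists for almost every $\zeta\in O$, and*
$$\mathbb E\big[\theta\,\|\partial_vw\|_V^2\big]\le C\,\mathbb E\Big[(1+|\hat v|)\int v\,d\mu\Big]+C\|v\|^2 .$$
*The constant depends only on $O$ and the constants in (5.1).*

*Proof.* Decompose $\zeta=\zeta^\perp+tv$ with $t=\hat v/\|v\|_{\mathcal H}^2$. The variable $t$ is independent of $\zeta^\perp$, and its density $\rho$ satisfies $\rho'=-\hat v\rho$.

Fix $\zeta^\perp$. On the bounded interval where $\zeta\in O$, put
$$a(t)=\int v\,d\mu,\qquad M(t)=C\|v\|^2t-a(t).$$
Then (5.1) reads
$$c\|w(t)-w(s)\|_V^2\le(t-s)\big(M(t)-M(s)\big).$$
Thus $M$ is nondecreasing, and it is bounded. Summing over disjoint intervals and using the Cauchy–Schwarz inequality, we see that $t\mapsto w(t)$ is absolutely continuous. Since $V$ is a Hilbert space, this curve is differentiable almost everywhere, with $c\|\dot w\|_V^2\le M'$.

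The Lipschitz function $\theta\rho$ vanishes at the ends of the interval. Therefore
$$c\int\theta\rho\,\|\dot w\|_V^2\,dt\le\int\theta\rho\,dM=C\|v\|^2\int\theta\rho\,dt+\int a\,(\theta'-\theta\hat v)\rho\,dt .$$
Here $|\theta'|\le1$ and $\theta$ is bounded. Integration with respect to $\zeta^\perp$ finishes the proof. ∎

For every large integer $j$, we cover $K$ by disjoint half-open grid cubes $Q_{ji}$ whose side is comparable to $2^{-j}$. By scaling a fixed bump function, we choose smooth $v_{ji}$ with
$$0\le v_{ji}\le1,\qquad v_{ji}=1\text{ on }Q_{ji},\qquad\operatorname{diam}\operatorname{supp}v_{ji}\le2^{-j},\qquad\sum_iv_{ji}\le C .$$
There are at most $C2^{jn}$ of them, and (A.2) gives $\|v_{ji}\|_{\mathcal H}\le C2^{j\gamma}$.

**Lemma 4.** *Assume (A.2) and (A.4), and put $z_{ji}=\partial_{v_{ji}}w$. Then*
$$\mathbb E\Big[\theta\sum_i\|z_{ji}\|_V^2\Big]\le C\sqrt j\,2^{j\gamma}. \tag{5.2}$$
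*For almost every $\zeta\in O$ and all large $j$,*
$$\sum_i\|z_{ji}\|_V^2\le C(\zeta)\,j^22^{j\gamma}, \tag{5.3}$$
*and every nonnegative $\nu\in V^*$ supported in $\mathcal A$ satisfies*
$$\langle\nu,z_{ji}\rangle=\int v_{ji}\,d\nu . \tag{5.4}$$

*Proof.* Both $\sum_i\int v_{ji}\,d\mu$ and $\sum_i\|v_{ji}\|^2$ are bounded independently of $j$ and $\zeta$. By Lemma 3, the left side of (5.2) is at most
$$C\big(1+\mathbb E\max_i|\hat v_{ji}|\big).$$
The standard bound for a maximum of Gaussian variables gives (5.2). Multiplying (5.2) by $j^{-2}2^{-j\gamma}$ and summing over $j$, we obtain (5.3).

Now fix a realization at which all $z_{ji}$ exist. The function
$$t\mapsto\int(b+tv_{ji})\,d\nu-\langle\nu,w(\zeta+tv_{ji})\rangle$$
is nonnegative and vanishes at $t=0$. Its derivative there is zero, which is (5.4). ∎

Thus all bumps of one scale can be reproduced on $\mathcal A$ with limited total energy. This is possible only if $\mathcal A$ is small.

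**Theorem 5.** *Assume (A.2) and (A.4). For almost every $\zeta\in O$, the set $\mathcal A$ is finite if $D<0$, and $\dim_H\mathcal A\le D$ if $D\ge0$. If $m>n/2$, the latter bound also holds for the upper box dimension.*

*Proof.* Fix a realization as in Lemma 4 with $\mathcal A\neq\emptyset$.

(i) *The case $m>n/2$.* Dirac measures belong to $V^*$, so $z_{ji}=v_{ji}$ on $\mathcal A$. Since $m\le n/2+1$, the Sobolev embedding gives
$$|z(x)-z(x')|^2\le Cj\,2^{-j(2m-n)}\|z\|_V^2\qquad\text{if }|x-x'|\le2^{1-j}.$$
The factor $j$ is needed only for $m=n/2+1$.

Choose $x_1\in\mathcal A$. Successively, let $x_k\in\mathcal A$ have maximal distance $\delta_k$ from $\{x_1,\dots,x_{k-1}\}$, and stop if this distance is zero. The numbers $\delta_k$ are nonincreasing. By compactness, only finitely many of them exceed any positive level. Let $n_j$ be the number of $k$ with
$$2^{-j}<\delta_k\le2^{1-j}.$$

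The corresponding points $x_k$ are more than $2^{-j}$ apart, so they lie in different cubes $Q_{ji}$. Each has a partner $x'\in\mathcal A$ at distance $\delta_k$. If $x_k\in Q_{ji}$, then $z_{ji}(x_k)=1$ and $z_{ji}(x')=0$. Summing the Sobolev estimate over these points, we get
$$n_j\le Cj\,2^{-j(2m-n)}\sum_i\|z_{ji}\|_V^2 . \tag{5.5}$$
By (5.3), $n_j\le C(\zeta)j^32^{jD}$.

If $D<0$, the integers $n_j$ vanish for large $j$. The selection then stops, and $\mathcal A$ is finite. If $D\ge0$, the points with $\delta_k>2^{-J}$, together with $x_1$, form a $2^{-J}$-net of $\mathcal A$. It has at most $C(\zeta)J^42^{JD}$ elements, so $\overline{\dim}_B\,\mathcal A\le D$.

(ii) *The case $m\le n/2$.* Here $D>n-2m\ge0$. Suppose that $\dim_H\mathcal A>\beta>D$. Frostman's lemma [12] provides a probability measure $\nu$ on $\mathcal A$ with $\nu(B(x,r))\le Cr^\beta$. Its restriction $\nu_i$ to $Q_{ji}$ satisfies
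$$\|\nu_i\|_{V^*}^2=\iint G(x-x')\,d\nu_i(x)\,d\nu_i(x')\le Cj\,2^{-j(\beta-n+2m)}\,\nu(Q_{ji}).$$
By (5.4), $\nu(Q_{ji})\le\|\nu_i\|_{V^*}\|z_{ji}\|_V$. We square this inequality, cancel one factor $\nu(Q_{ji})$, and sum over $i$. With (5.3), we arrive at
$$1\le C(\zeta)\,j^32^{-j(\beta-D)},$$
which is false for large $j$. ∎

### 5.2. Application to the optimal control problem

Problem (2.1) need not be convex, so (A.4) is not directly available. We convexify it locally and then compensate for this by a finite-dimensional change of the target, which we now denote by $p$.

*Proof of Theorem 1, parts 1 and 2.* Let $w_0$ be stationary for data $(p_0,\zeta_0)$ with $b_0=\psi_0+\zeta_0>0$ on $\Gamma$. The set of all such triples is a separable metric space. It therefore suffices to prove the claim for the stationary triples in some neighborhood of $(w_0,p_0,\zeta_0)$.

(i) *Local convexification.* Differentiating $F$ twice gives
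$$F_{ww}(w_0,\zeta_0)[z,z]\ge\tfrac\alpha2\|z\|_V^2-C_0\|z\|_{L^\infty}^2 .$$
There are a number $\Lambda\ge0$ and a finite-dimensional subspace $X$ of the Cameron–Martin space of the target such that
$$C_0\|z\|^2_{L^\infty}\le\tfrac\alpha4\|z\|_V^2+\Lambda\|\Pi z\|^2\qquad\forall z\in V,$$
where $\Pi$ is the $L^2$-projection onto $X$.

To see this, take increasing subspaces $X_k$ whose union is dense in $L^2$. If the inequality failed for each $X_k$ with $\Lambda=k$, there would be a bounded sequence $z_k\in V$ with $\|z_k\|_{L^\infty}=1$ and $\Pi_kz_k\to0$. A subsequence would converge uniformly to a nonzero function orthogonal to every $X_k$, which is impossible.

Consequently,
$$\tilde F(w,\zeta)=F(w,\zeta)+\tfrac\Lambda2\|\Pi(w-w_0)\|^2$$
is uniformly convex on a closed ball $\mathcal B\subset V$ around $w_0$, for all $\zeta$ near $\zeta_0$. If $d$ is affine in $y$, then $F$ itself is uniformly convex, and we take $\Lambda=0$. Consider
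$$\min\ \tilde F(w,\zeta)-(p,w)\quad\text{subject to}\quad w\in\mathcal B,\ w\le b . \tag{5.6}$$
For the data $(p_0,\zeta_0)$, its solution is $w_0$.

(ii) *Verification of (A.4).* The functions in $\mathcal B$ are equicontinuous and vanish on $\Gamma$. For $\zeta$ near $\zeta_0$, they thus stay uniformly below $b$ outside a fixed compact set $K\subset\Omega$.

Let $e_0\in V$ solve $-\Delta e_0=1$, so that $e_0>0$ in $\Omega$. The function
$$w_0-C\|\zeta-\zeta_0\|_{L^\infty}\,e_0$$
is feasible for (5.6) if $C$ is large and $\zeta$ is near $\zeta_0$. Hence (5.6) has a unique solution $w(p,\zeta)$. As $(p,\zeta)\to(p_0,\zeta_0)$, comparison with this function shows that every weak limit point of the solutions is $w_0$, and that the optimal values converge. By uniform convexity, the solutions converge strongly.

We can therefore choose open balls $O_1$ around $p_0$ and $O$ around $\zeta_0$ such that $w(p,\zeta)$ is interior to $\mathcal B$ on $O_1\times O$. As in Section 2.2, $\mu=p-\tilde F_w$ is then a nonnegative measure on $\mathcal A\subset K$. Testing with $e_0$ bounds its mass.

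The formula
$$F_wz=(y,z)+\alpha\big(u,-\Delta z+d_y(\cdot,y)z\big)$$
shows that, on $\mathcal B\times O$, the map $\zeta\mapsto F_w\in V^*$ is Lipschitz with respect to the $L^2$-norm. Complementarity gives
$$\int(w-w')\,d(\mu-\mu')\ge\int(\zeta-\zeta')\,d(\mu-\mu').$$
We subtract two optimality conditions and test with $w-w'$. Uniform convexity and Young's inequality yield
$$c\|w-w'\|_V^2\le-\int(\zeta-\zeta')\,d(\mu-\mu')+C\|\zeta-\zeta'\|^2+C\|p-p'\|^2 . \tag{5.7}$$
Thus $(w,\mu)$ depends continuously on the data, $w$ is Lipschitz in $p$, and (A.4) holds for each fixed $p\in O_1$. For affine $d$ and a fixed target, Theorem 5 completes the proof.

(iii) *Return to the original problem.* Let $\mathcal N\subset O_1\times O$ be the set where the active set of $w(p,\zeta)$ violates part 1 or part 2. It is a Borel set, because the active set depends upper semicontinuously on the data. By Theorem 5 and Fubini's theorem, its section $\mathcal N_\zeta$ is null for almost every $\zeta$.

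Let $(w,p,\zeta)$ be a stationary triple of (2.1) close to $(w_0,p_0,\zeta_0)$, and put
$$p'=p+\Lambda\Pi(w-w_0)\in O_1.$$
Then $\tilde F_w-p'=F_w-p$, so $w=w(p',\zeta)$ by convexity. If $w$ violates the claim, then $p\in T_\zeta(\mathcal N_\zeta)$, where
$$T_\zeta(p')=p'-\Lambda\Pi\big(w(p',\zeta)-w_0\big).$$

The map $T_\zeta$ is Lipschitz and maps each affine space parallel to $X$ into itself. On these spaces it preserves Lebesgue null sets. Since $X$ lies in the Cameron–Martin space, the conditional distributions of the target on these spaces are equivalent to Lebesgue measure [2]. Hence $T_\zeta(\mathcal N_\zeta)$ is null whenever $\mathcal N_\zeta$ is.

Finally, the image of $\mathcal N$ under the continuous map $(p',\zeta)\mapsto(T_\zeta(p'),\zeta)$ is analytic, so it and its sections are measurable. By Fubini's theorem it is null. ∎

*Proof of Theorem 2.* We use steps (i) and (ii) above with $\Lambda=0$, $p=y_d$ and $\zeta_0=0$. The ball $O$ does not depend on $\sigma$, and $\theta(\sigma\zeta)\to\theta(0)>0$ almost surely.

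(i) *Upper bound.* Replacing $\zeta$ by $\sigma\zeta$ multiplies the Cameron–Martin norm by $\sigma^{-1}$. Hence (5.2) and (5.5) give
$$\mathbb E[\theta n_j]\le C\sigma^{-1}j^{3/2}2^{jD}.$$
By separation, we also have $n_j\le C2^{jn}$. Choose $J$ with $2^{J(4-\gamma)}$ comparable to $\sigma^{-1}$. Using the second bound for $j\le J$ and the first for $j>J$, we obtain
$$\mathbb E[\theta N_\sigma]\le C\sigma^{-n/(4-\gamma)}|\log\sigma|^{3/2}.$$
Markov's inequality gives the required upper bound in probability.

(ii) *Lower bound.* Fix a realization and $0<\beta<\gamma$, and put $\ell=\sigma^{1/(4-\beta)}$. Since $\beta<2$, mollification and a fixed cutoff provide $\zeta_\ell\in V$ with
$$\|\zeta-\zeta_\ell\|_{C(K)}\le C\ell^\beta,\qquad\|\zeta_\ell\|_V\le C\ell^{\beta-2}.$$
Let $\eta=\|\mu-\mu_0\|_{V^*}$. By (2.2), $\eta\le C(\|w-w_0\|_V+\sigma)$. Therefore (5.7) yields
$$\eta^2\le C\sigma\big(\ell^{\beta-2}\eta+\ell^\beta\big)+C\sigma^2\le C(\ell^2\eta+\ell^4),$$
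and so $\eta\le C\ell^2$.

Divide the cube from the hypothesis into $k^n\ge2(N_\sigma+1)$ equal subcubes, where $k\le C(N_\sigma+1)^{1/n}$. At least half of them contain no atom of $\mu$ in their interior. Let $z$ be the sum of scaled nonnegative bumps of height one in these subcubes. Then
$$\int z\,d(\mu_0-\mu)\ge c,\qquad\|z\|_V\le Ck^2 .$$
Thus $\eta\ge c(N_\sigma+1)^{-2/n}$, which gives
$$N_\sigma+1\ge c\,\sigma^{-n/(4-\beta)}$$
for small $\sigma$. Letting $\beta\uparrow\gamma$ completes the proof. ∎
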